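# Constant-Factor Routing and Partition of Delay Requirements for Dynamic Multicast Groups with Elastic Link Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study how to choose a multicast tree together with the delay guarantee purchased on each of its links, so that every member's end-to-end bound is met at low total cost. The network is undirected and has one source. Each link has its own cost function, assumed to be $(p,q)$-elastic: multiplying the delay by $t\ge1$ divides the cost by a factor between $t^p$ and $t^q$, where $0<p\le1\le q$. We give deterministic polynomial algorithms that meet all delay bounds and stay within a factor $2^{O(q)}/p^2$ of the optimal cost, whatever the size of the network or the group. When members only join, the route reserved for a member is never changed. When members join and leave, each event changes the routes of $O(\log k)$ of the $k$ current members, in the worst case. To our knowledge, no constant ratio was known even for a static group. For joins served without loosening any reservation, we show that exponential dependence on $q$ is necessary and that, for $q=1$, the dependence on $p$ is optimal up to a factor $O(\log(1/p))$.**

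*Keywords*—**QoS routing, QoS partitioning, Multicast, Dynamic tree maintenance, QoS-dependent costs, Online algorithms.**

## I. Introduction

A multicast connection with delay guarantees involves two decisions. The network must select a tree, and it must divide each member's end-to-end bound among the links that lead to that member. Tighter local guarantees consume more resources, so the two decisions interact. Both must be revisited whenever the membership changes.

Lorenz and Orda [10] modeled this situation by giving every link a cost function of its local requirement. They solved the partition problem on a *given* tree with convex costs, and left open the joint problem of routing and partition, which they named MOPQ-R. They also suggested that cost functions should make it easier to maintain a tree for a changing group.

Two classical results stand in the way. Delay-bounded Steiner trees are as hard to approximate as set cover [12]. Even without delay bounds, an algorithm that connects $k$ members one at a time and never rearranges its tree loses a factor $\Omega(\log k)$ [8]. Both results, however, use links whose cost does not respond to the guarantee requested.

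In this paper we show that both obstacles disappear when costs do respond. We consider undirected networks with $(p,q)$-elastic costs: the cost of each link falls with its delay at least as fast as $x^{-p}$ and at most as fast as $x^{-q}$. The functions may differ from link to link, and the bounds from member to member. Each member holds a reserved route to the source, and the tree is extracted from these routes.

Our main result (Theorem 2) maintains a solution of cost at most $2^{O(q)}/p^2$ times the current optimum under arbitrary joins and leaves. It replaces at most $10\log_2k+5$ routes per event and never violates a bound. If members only join, the same order of ratio is achieved without replacing any route (Theorem 1). In particular, Problem MOPQ-R has a constant-factor approximation for fixed $p$ and $q$. The constants are large, and we have not tuned them.

Elasticity excludes fixed set-up charges and propagation delays. With set-up charges and delay bounds in a known range, we obtain a squared-logarithmic ratio. With unrestricted propagation delays, a constant ratio is NP-hard to achieve.

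The solution lets members pay for shared infrastructure through *prices*. The key fact is that the prices paid by any subset of the members add up to at most a constant times the optimal cost of that subset alone. This gives the result for joins. It also shows that infrastructure stays affordable as long as a constant fraction of its price was paid by members who are still present, which is how we handle leaves.

Earlier studies of QoS-dependent costs gave approximation schemes for unicast routing and for partition on a given tree [11], [16]. For selecting the tree, the available tools come from the model with one delay and one cost per link. There, one can meet a common bound exactly at a cost ratio $k^\epsilon$ [9], or exceed both the bound and the optimal cost by factors $O(\log k)$ [12]. For elastic costs, tightening all links of the latter solution gives a ratio $O(\log^{q+1}k)$, for a static group with a common bound.

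A second related line is single-sink buy-at-bulk design, in which delay is effectively a term of the objective rather than a constraint on each member. If all links share one cost function up to scaling, the problem has a constant offline ratio [5] and a logarithmic online ratio [7]. For link-specific functions it has a logarithmic offline ratio [15] and a polylogarithmic online ratio [14], and a constant ratio is ruled out under a standard complexity assumption [3]. We borrow from [7] the scheme of ranking terminals and routing through terminals of increasing rank, and from [7], [20] the use of nearby terminals of one distance class as witnesses. What is new in our analysis is a local bound on these witnesses (Lemma 4), which removes the logarithm, and a rule that lets each delay bound determine its own Lagrange multiplier.

For Steiner trees without delay bounds, a constant ratio can be maintained under joins and leaves with a constant number of link changes, amortized [6] or in the worst case [21]. Those algorithms do not control path delays. Our treatment of leaves draws on successive halving in clustering [2], [13], and on rebuilding in the background [17], [19].

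Section II defines the model. Section III treats groups that only grow, and Section IV treats joins and leaves. Section V gives lower bounds and discusses costs that are not elastic. Section VI concludes. Two technical proofs appear in the Appendix.

## II. Model and Problems

### A. Delay Requirements

The network is a connected undirected graph $G=(V,E)$ with a source $s$. A *member* $v$ resides at a node other than $s$ and has a delay bound $D_v>0$. We use the same letter for a member and its node. A node that leaves and later rejoins is a new member.

A *route* for $v$ is a walk from $v$ to $s$ with a positive local requirement on each step, such that the requirements sum to at most $D_v$. The routes of a group $M$ determine an *allocation* $\boldsymbol{x}$, in which $x_e$ is the tightest requirement that any of them places on link $e$. For an unused link, $x_e=\infty$.

### B. Cost Functions

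Link $e$ has a cost function $c_e:(0,\infty)\to(0,\infty)$, with $c_e(\infty)=0$. An allocation costs $c(\boldsymbol{x})=\sum_ec_e(x_e)$. Unless stated otherwise, all cost functions are *$(p,q)$-elastic*:

$$t^{-q}c_e(x)\le c_e(tx)\le t^{-p}c_e(x)\qquad(x>0,\ t\ge1).$$

Lowering $p$ or raising $q$ weakens this condition, so we take $0<p\le1\le q$. Convexity is not required.

For instance, suppose that a link's delay is inversely proportional to the rate reserved on it. If the link charges any positive combination of powers of that rate, with exponents in $[p,q]$, its cost is elastic.

### C. Problem Formulation

Given the routes, take a shortest-path tree from $s$ with link lengths $x_e$. It meets every bound and costs at most $c(\boldsymbol{x})$. Conversely, a tree with a feasible partition gives each member a route. The routing problem of [10] can therefore be stated as follows.

*Problem MOPQ-R:* Given $M$ and its bounds, find routes whose allocation has minimum cost.

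We denote this minimum by $\mathrm{OPT}(M)$. It is attained on a tree and is monotone in $M$.

*Problem D-MOPQ-R (Dynamic MOPQ-R):* The group is initially empty, and at each event one member joins or leaves. After each event, and without knowing future events, provide a route for every current member.

An algorithm has *ratio* $C$ if its allocation always costs at most $C\cdot\mathrm{OPT}(M)$ for the current group $M$. A *reconnection* replaces the route of an existing member, whether by changing its walk or its requirements.

Reconnections are the only changes that we count. A newcomer may tighten a link used by others, and the extracted tree may then change, but the earlier routes remain reserved and paid for.

### D. Example

It was proposed in [10] to attach each newcomer by the route of least additional cost. This rule can be far from optimal.

Connect $s$ to a node $u$ by a link of cost $n^2/x$, and attach $n^2$ leaves to $u$ by links of cost $1/x$. The leaves join one by one, each with bound 1. The first allocates $n/(n+1)$ to the shared link and $1/(n+1)$ to its own.

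Since $1/y+n^2/(1-y)$ is minimized at $y=1/(n+1)$, no later member gains by tightening the shared link. Each therefore pays $n+1$, and the total exceeds $n^3$. Allocating $1/2$ to every link costs only $4n^2$. The ratio thus exceeds $\sqrt{k}/4$, because the rule never accumulates the members' interest in a faster shared link.

## III. Solution for Growing Groups

We first describe a procedure by which one member bids for a route. We analyze it in enough generality to reuse it in Section IV.

### A. Notations

Let $\Lambda=8^{q+1}$, $\beta=2000$ and $\sigma=4\beta$. For each *level* $i\in\mathbb{Z}$, put $\lambda_i=\Lambda^i$. Let $x_e^i$ be the smallest integer power of two $x$ that satisfies $c_e(x)\le\lambda_ix$. It exists because $c_e(x)/x$ decreases from $\infty$ to 0.

Elasticity gives $c_e(x_e^i/8)\le8^q\lambda_ix_e^i=\lambda_{i+1}x_e^i/8$. If $d_i$ denotes distance under the link lengths $x_e^i$, then

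$$x_e^{i+1}\le x_e^i/8,\qquad d_{i+1}\le d_i/8.\tag{1}$$

A *level-$i$ segment* is a $d_i$-shortest path with requirement $x_e^i/\sigma$ on each link. If its $d_i$-length is $\ell$, its delay is $\ell/\sigma$ and its cost is at most $\sigma^q\lambda_i\ell$.

A bid can leave three kinds of objects:

- a *token*, which has a nonnegative weight and is located at the bidder's node;
- a *hub*, which has an integer *rank* and is also located at that node;
- segments, each leading from a hub of some rank $i$, at level $i$, to a hub of higher rank.

The source is a hub of infinite rank.

Every bid *sees* a specified set of earlier bids, and seeing is transitive. An object is *visible* to a bid if it was left by that bid or by one that it sees. The source is always visible. We write $H_i$ for the set of visible hubs of rank greater than $i$.

A *chain* is a set of bids in which each sees all the earlier ones. A set of bids is *closed* if it contains every bid seen by one of its elements.

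### B. The Bidding Procedure

Procedure BID (Fig. 1) takes a member $v$ and a price cap $t\in(0,\infty]$. The weight $\mu$ of its token acts as a Lagrange multiplier for the bound $D_v$. The member raises this weight until enough weight has gathered nearby to justify a sufficiently fast hub, or until it reaches the cap. Procedure ROUTE then climbs through hubs of increasing rank.

```
BID(v, t):
 1  for each level i: ρ_i ← d_i(v, H_i)
 2  if Σ_i ρ_i ≤ βD_v then
        return ROUTE(h), where h is a visible hub at v
 3  κ ← the largest integer for which R = Σ_{i≥κ} ρ_i exceeds βD_v
 4  for each i ≥ κ do
 5      r_i ← the power of two with r_i ≤ ρ_i < 2r_i
 6      W_i ← the visible tokens γ with κ(γ) ≤ i, r_i(γ) = r_i
              and d_i(γ, v) ≤ r_i/4
 7      g_i ← max{0, λ_{i+1} − total weight of W_i}
 8  μ ← min{t/R, min_{i≥κ} g_i}; leave a token of weight μ
 9  if μ = g_i for some i ≥ κ then
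        leave a hub h of rank i+1 at v; return ROUTE(h)
10  return failure

ROUTE(h):
 1  while h is not the source do
 2      i ← rank of h;  δ ← d_i(h, H_i)
 3      if no visible segment from h has length ≤ 2δ then
            leave a level-i segment from h to a nearest hub of H_i
 4      follow a shortest visible segment from h; h ← its other end
 5  return the concatenation of the segments followed
```

Fig. 1. Procedures BID and ROUTE

We identify a token with its bid $\gamma$, and write $\rho_i(\gamma)$, $r_i(\gamma)$, $\kappa(\gamma)$, $R(\gamma)$ and $\mu(\gamma)$ for the values computed by that bid. The token is *active* at the levels $i\ge\kappa(\gamma)$, and $r_i(\gamma)$ is its *radius* at level $i$.

The procedure is well defined. Since $\rho_i\le d_i(v,s)$, the sums in Line (3) converge by (1). If there is no visible hub at $v$, then $\rho_i\to\infty$ as $i\to-\infty$, so the test in Line (2) fails. The maximality of $\kappa$ gives $\rho_\kappa>0$, and hence $\rho_i>0$ for all $i\ge\kappa$. Finally, $g_i\to\infty$, so the minimum in Line (8) is attained.

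The *price* of a bid is $\pi(\gamma)=\mu(\gamma)R(\gamma)$, or zero if it ends at Line (2). For a set $A$ of bids, $\pi(A)$ is their total price. A bid with cap $t$ has price at most $t$, and exactly $t$ if it fails. A bid with $t=\infty$ never fails.

### C. Feasibility and Cost

*Lemma 1:* A successful bid by $v$ returns a route of delay at most $D_v$.

*Proof:* Let the route visit hubs $h_0,h_1,\ldots$ of ranks $i_0<i_1<\cdots$, and let $\ell_j$ be the length of its segment from $h_j$. The hub $h_0$ is at $v$. Moreover, $\sum_{i\ge i_0}\rho_i\le\beta D_v$, either by Line (2) or because $i_0>\kappa$.

By the rule in ROUTE, the triangle inequality and (1),

$$\ell_j\le2\rho_{i_j}+2d_{i_j}(v,h_j)\le2\rho_{i_j}+2\sum_{m<j}8^{-(j-m)}\ell_m .$$

Summing over $j$, the total length $\ell$ satisfies $\ell\le2\beta D_v+2\ell/7$. Hence $\ell\le2.8\,\beta D_v$, and the delay $\ell/\sigma$ is less than $D_v$. ■

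Next we show that the prices pay for the segments.

*Lemma 2:* Let $A$ be a closed set of bids that is a union of $w$ chains. The segments left by $A$ have total cost at most $3w^2\sigma^q\pi(A)$.

*Proof:* Each of these segments starts at a hub left by a bid of $A$. Let $h$ be such a hub, of rank $i+1$, left by $\alpha$.

A bid to which $h$ is visible also has all the hubs of $\alpha$ visible. Hence every segment from $h$ has length at most $\rho_{i+1}(\alpha)$. Within one chain, each new segment from $h$ is less than half as long as the previous one. The segments from $h$ therefore cost at most

$$2w\sigma^q\lambda_{i+1}\rho_{i+1}(\alpha).\tag{2}$$

Call the tokens of $W_i(\alpha)\cup\{\alpha\}$ the *witnesses* of $h$. They belong to $A$ and are active at level $i$. By Line (9), their total weight is at least $\lambda_{i+1}$. Every hub visible to a witness $\gamma$ is visible to $\alpha$, so

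$$\rho_{i+1}(\alpha)\le d_{i+1}(\alpha,\gamma)+\rho_{i+1}(\gamma)\le\rho_i(\gamma)/32+\rho_{i+1}(\gamma).\tag{3}$$

A token $\gamma$ witnesses at most one hub of rank $i+1$ in each chain. Indeed, suppose that it witnesses such hubs of both $\alpha$ and $\alpha'$, where $\alpha'$ sees $\alpha$. The three tokens have the same radius $r$ at level $i$, and $d_i(\alpha,\alpha')\le r/2$. The hub of $\alpha$ then gives $\rho_i(\alpha')\le r/2$, contradicting $r\le\rho_i(\alpha')$.

Multiply (3) by $\mu(\gamma)$, and sum over all hubs and their witnesses. The quantities $\lambda_{i+1}\rho_{i+1}(\alpha)$ add up to at most

$$w\sum_{\gamma\in A}\mu(\gamma)\sum_{i\ge\kappa(\gamma)}\Big(\frac{\rho_i(\gamma)}{32}+\rho_{i+1}(\gamma)\Big)\le\frac{33}{32}\,w\,\pi(A).$$

Together with (2), this proves the lemma. ■

An allocation costs no more than the segments from which its routes are assembled, since each link is charged only for its tightest requirement.

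### D. Prices and the Optimal Cost

We now compare the prices with the optimum. The first step is that weight cannot concentrate.

*Lemma 3:* Let $Q$ be a chain of tokens that are active at level $i$, have a common radius $r$ there, and are at pairwise $d_i$-distance at most $r/4$. Their total weight is at most $\lambda_{i+1}$.

*Proof:* Let $\alpha$ be the last token of positive weight in $Q$, if there is one. All earlier tokens of $Q$ belong to $W_i(\alpha)$. By Lines (7)–(8), $\mu(\alpha)$ is at most $\lambda_{i+1}$ minus the weight of $W_i(\alpha)$. ■

The next lemma (proved in the Appendix) is the heart of the analysis. The usual analysis of online Steiner trees charges every link a logarithm of the size of the whole group. Here, each link is charged only a logarithm of the weight that lies below it.

*Lemma 4:* Let $A$ be a chain, and let $\boldsymbol{T}$ be a tree containing $s$ and the nodes of the tokens of $A$. Let $f_e$ be the total weight of those tokens whose path to $s$ in $\boldsymbol{T}$ uses $e$. For every level $i$,

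$$\sum_{\gamma\in A:\ \kappa(\gamma)\le i}\mu(\gamma)\rho_i(\gamma)\le280\sum_{e\in\boldsymbol{T}}\lambda_{i+1}x_e^i\ln\Big(1+\frac{f_e}{\lambda_{i+1}}\Big).$$

Elasticity allows us to sum these logarithms over all levels. Put $\theta=1/(1-8^{-p})$. By concavity, $1-8^{-p}\ge7p/8$, so $\theta\le8/(7p)$. The following lemma is also proved in the Appendix.

*Lemma 5:* For every link $e$, every $x>0$ and every $f\ge0$,

$$\sum_{i\in\mathbb{Z}}\lambda_{i+1}x_e^i\ln\Big(1+\frac{f}{\lambda_{i+1}}\Big)\le\frac{23}{7}fx+6\Lambda\theta^2(\ln\Lambda)\,c_e(x).$$

Define $K=3360\,\Lambda\theta^2\ln\Lambda$, so that $K=2^{O(q)}/p^2$.

*Lemma 6:* If $A$ is a chain of bids made by members of $M$, then $\pi(A)\le K\cdot\mathrm{OPT}(M)$. The chain need not be closed, and a member may bid several times.

*Proof:* Let $\boldsymbol{T}$ and $\boldsymbol{x}^*$ be an optimal tree and partition for $M$. Sum Lemma 4 over the levels, and apply Lemma 5 to each link with $x=x_e^*$. This gives

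$$\pi(A)\le920\sum_{e\in\boldsymbol{T}}f_ex_e^*+\frac K2\,\mathrm{OPT}(M).$$

Write $D(\gamma)$ for the bound of the member who left token $\gamma$. The feasibility of $\boldsymbol{x}^*$ and Line (3) yield

$$\sum_ef_ex_e^*\le\sum_\gamma\mu(\gamma)D(\gamma)\le\pi(A)/\beta .$$

Since $920/\beta<1/2$, the lemma follows. ■

### E. The Algorithm

Algorithm JOIN serves each newcomer $v$ by calling BID$(v,\infty)$, where the bid sees all earlier bids.

*Theorem 1:* In an undirected network with $(p,q)$-elastic costs, if members only join, Algorithm JOIN makes no reconnections and has ratio $3\sigma^qK=2^{O(q)}/p^2$. In particular, it approximates Problem MOPQ-R within this factor.

*Proof:* The bids form one closed chain. Apply Lemmas 1, 2 and 6. ■

*Remark 1:* The infinite sums need not be evaluated. Once $i$ reaches the highest finite rank of a visible hub, $\rho_i=d_i(v,s)$, which decays by (1). We may therefore end each sum $\sum_{i\ge\kappa}\rho_i$ at the larger of $\kappa$ and that rank, losing at most a factor $8/7$. The constants in Lemmas 1 and 2 absorb this factor, and the proof of Lemma 6 is unaffected.

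Moreover, $\kappa$ is at least any level at which all $x_e^i$ exceed $\beta D_v$. It is below any level at which $d_i(v,s)\le\beta D_v/2$. Line (8) can ignore the levels at which $\lambda_{i+1}$ exceeds $\lambda_{\kappa+1}$ plus the total visible weight.

Thus, for fixed $p$ and $q$, a bid takes polynomially many shortest-path computations, cost evaluations and arithmetic operations. The polynomial is in the network size, the number of visible bids, and the logarithms of the ranges of the bounds $D_v$ and the values $c_e(D_v)$.

## IV. Solution to Problem D-MOPQ-R

When a member leaves, Lemma 6 no longer accounts for its price. The difficulty is that one member may have paid for hubs on which many others depend.

We overcome this in two steps. First, routes are computed in *stages*, whose price is spread almost evenly over many members. Second, stages are scheduled so that each expires before too many of its payers can leave.

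### A. Sharing the Price

Procedure STAGE (Fig. 2) finds routes for all but at most $b$ members of a set $U$. Each iteration of its loop is a *round*.

```
STAGE(U, b):
 1  if |U| ≤ b then return
 2  t ← min{c_e(D_v) : v ∈ U, e ∈ E} / b²
 3  while more than b members of U have no route from this stage do
 4      for each such member v, in turn: BID(v, t)
 5      t ← 2t
```

Fig. 2. Procedure STAGE

A failed bid by $v$ has price $t$. Lemma 6, applied to that bid alone, gives $t\le K\cdot\mathrm{OPT}(\{v\})$. Hence the procedure terminates, after polynomially many rounds in the sense of Remark 1.

*Lemma 7:* Suppose that $|U|\le5b/2$ and that a group $M$ contains all but at most $b/2$ members of $U$. Let $A$ be the set of bids of the stage, and let $A_M$ consist of those made by members of $M$. Then

$$\pi(A)\le20\,\pi(A_M)+\frac{5}{2b}\,\mathrm{OPT}(M).$$

*Proof:* We may assume $|U|>b$. Let $t$ be the cap in the last round.

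Suppose that there was only one round. Some $v\in U$ belongs to $M$, and any route for $v$ has a link with requirement at most $D_v$. Hence $t\le\mathrm{OPT}(M)/b^2$, and $\pi(A)\le|U|t\le5\,\mathrm{OPT}(M)/(2b)$.

Otherwise, each member paid less than $2t$ in total, so $\pi(A)\le5bt$. More than $b$ members failed in the preceding round, each paying exactly $t/2$. More than $b/2$ of them belong to $M$, so $\pi(A_M)\ge bt/4$. ■

### B. Scheduling the Stages

Number the events $\tau=1,2,\ldots$, and let $M_\tau$ be the group after event $\tau$. It is empty for $\tau\le0$.

With each dyadic interval $I=[mL,(m+1)L)$, where $m$ is an integer and $L\in\{1,2,4,\ldots\}$, we associate a stage $S_I$. This stage:

- is *run* at time $(m-1)L$;
- is *pending* during $[(m-1)L,mL)$;
- is *serving* during $I$;
- *expires*, together with its routes, at time $(m+1)L$.

A stage is *live* while it is pending or serving. Stages due to run at times $\tau\le0$ are empty.

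Stage $S_I$ executes STAGE$(U_I,4L)$. The set $U_I$ consists of the current members for whom no stage $S_J$ with $J\supsetneq I$ has found a route.

A bid sees exactly those earlier bids whose stage expires no earlier than its own. This relation is transitive.

Algorithm MAINTAIN (Fig. 3) runs the stages and hands over their routes gradually.

```
MAINTAIN, after event τ:
 1  run the stages due at time τ, in order of decreasing L
 2  for each pending stage do
 3      offer up to 10 of its routes that it has not yet offered;
        a current member adopts the offered route, unless it already
        holds one that expires at the same time or later
 4  for each current member v without an unexpired route do
 5      give v a private route that expires at time τ+1,
        computed by a call BID(v, ∞) that sees no other bid
```

Fig. 3. Algorithm MAINTAIN

### C. Analysis

*Lemma 8:* For an interval $I$ of length $L$, we have $|U_I|\le10L$. Fewer than $2L$ members leave between the run of $S_I$ and any time at which it is live.

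*Proof:* Let $J\supset I$ be the dyadic interval of length $2L$. Stage $S_J$ is run either $L$ or $2L$ events before $S_I$. At that time, all but at most $8L$ members had a route from $S_J$ or from the stage of an interval containing $J$. At most $2L$ members have joined since then, which gives the first claim. The second holds because $S_I$ is live at only $2L$ consecutive times. ■

Many stages are live at once. The next lemma is the reason that their number does not enter the ratio.

*Lemma 9:* At any time, the bids of the live stages form a closed set that is a union of two chains.

*Proof:* A bid seen by a live bid was made earlier and expires no earlier, so it is live too.

The stages serving at time $\tau$ belong to the nested intervals that contain $\tau$. The stage of a longer one is run earlier and expires no earlier. Their bids thus form a chain.

For each $L$, exactly one stage is pending at time $\tau$. It was run at time $a_L=L\lfloor\tau/L\rfloor$ and expires at $a_L+2L$. Since $a_{2L}\in\{a_L,a_L-L\}$, the pending stage of length $2L$ is run first, by Line (1) in the case of a tie. It also expires later, because $a_{2L}+4L>a_L+2L$. The bids of the pending stages therefore form a second chain. ■

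*Lemma 10:* At each time, at most five members receive private routes. If the current group has $k\ge1$ members, at most $10\log_2k+5$ members are reconnected.

*Proof:* A stage of length $L$ has at most $10L$ routes and is pending at $L$ times. It has therefore offered all its routes before it starts serving. The expiry time of a member's route never decreases. Hence every current member for whom a serving stage found a route holds an unexpired route.

Consider the stage of the interval $[\tau,\tau+1)$, which is run at time $\tau-1$. After that run, at most four members of $M_{\tau-1}$ lack a route from the stages that serve at time $\tau$. Adding a possible newcomer gives the first claim.

If a live stage of length $L$ has any routes, then $|U_I|>4L$, and Lemma 8 gives $k>2L$. So at most $\log_2k$ pending stages have routes, and each causes at most ten reconnections. ■

*Theorem 2:* In an undirected network with $(p,q)$-elastic costs, Algorithm MAINTAIN solves Problem D-MOPQ-R with ratio $500\,\sigma^qK=2^{O(q)}/p^2$. It is deterministic and, for fixed $p$ and $q$, polynomial in the sense of Remark 1. After any event that leaves $k\ge1$ members, it makes at most $10\log_2k+5$ reconnections.

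*Proof:* Every member holds a route, which is feasible by Lemma 1. Lemma 10 bounds the reconnections. Only stages with $4L<k$ need to be run, so each event requires polynomially many bids.

Fix a time, let $M$ be the current group, and let $A$ be the set of bids of the live stages. By Lemma 9, the bids in $A$ made by members of $M$ form two chains. By Lemma 6, their total price is at most $2K\cdot\mathrm{OPT}(M)$.

Lemma 8 allows us to apply Lemma 7, with $b=4L$, to every live stage. There are two live stages of each length, so

$$\pi(A)\le\Big(40K+2\sum_L\frac{5}{8L}\Big)\mathrm{OPT}(M)=\Big(40K+\frac52\Big)\mathrm{OPT}(M).$$

All current routes other than the private ones consist of segments left by $A$. By Lemma 2 with $w=2$, these segments cost at most $12\sigma^q\pi(A)$. Each of the at most five private routes costs at most $3\sigma^qK\cdot\mathrm{OPT}(M)$, by Theorem 1. The total is at most $500\,\sigma^qK\cdot\mathrm{OPT}(M)$. ■

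## V. Limits and Extensions

### A. Dependence on the Elasticity

Call an online algorithm for joins *monotone* if it never loosens the allocation of a link. Any algorithm without reconnections is monotone. The bounds below allow unlimited computation. They also allow randomization, with the expected cost measured against a sequence fixed in advance.

*Lemma 11:* Suppose that, in each of $n$ steps, an adversary picks uniformly at random one of $B$ link-disjoint sets of links, which are determined by its earlier choices. In step $j$ it then issues a join that forces the cost within the chosen set to be at least $y_j$, a number fixed in advance. The expected final cost $Z$ of a monotone algorithm is at least $\sum_jy_j/(1+n/B)$.

*Proof:* Before step $j$, the expected cost within the chosen set is at most $Z/B$. No link becomes cheaper, so the step adds at least $y_j-Z/B$ to the expected cost. Sum over $j$. ■

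Part (b) of the next theorem combines the diamond construction of [8] with the descent through a tree that is used for online facility location and priority Steiner trees [1], [4].

*Theorem 3:* For joins alone, every monotone algorithm has worst-case ratio

(a) at least $2^{q+1}$, even if all links cost $x^{-q}$ and all bounds equal 1;

(b) $\Omega\big(p^{-2}/\log(1/p)\big)$ for $(p,1)$-elastic costs with $p\le1/2$.

*Proof of (a):* Take an auxiliary complete $B$-ary tree of depth $n$, with $B=n^2$. For each of its leaves, create a *relay* node adjacent to $s$. For each of its non-root nodes $z$, create a *client* node adjacent to the relays of all leaves at or below $z$. The adversary walks down the auxiliary tree at random, and the clients along its walk join.

Associate with $z$ the links incident with the relays at or below $z$. These sets are disjoint for siblings. A simple path from the client of $z$ to $s$ begins with two links of this set. Their delays sum to at most 1, so by convexity they cost at least $2^{q+1}$. Lemma 11 gives $Z\ge n2^{q+1}/(1+1/n)$.

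All the members are adjacent to the last relay. Hence $\mathrm{OPT}\le n(1-\eta)^{-q}+\eta^{-q}$ for every $\eta\in(0,1)$. Let $n\to\infty$ and then $\eta\to0$. ■

*Proof of (b):* Put $N=\lfloor1/p\rfloor$, $h=\lfloor N/\log_2N\rfloor$, $a=N^2$ and $B=h2^N$. We define networks $\Gamma_m(u,w)$ recursively.

The network $\Gamma_N(u,w)$ is one *trunk* link of cost $2^{-N}x^{-p}$. For $m<N$, the network $\Gamma_m(u,w)$ contains a complete $B$-ary *selector* tree of depth $h$, on new nodes. Its links at depth $j$ cost $2^{-m}a^{-j}/x$. Each leaf $z$ of the selector is attached by copies of $\Gamma_{m+1}(u,z)$ and $\Gamma_{m+1}(z,w)$.

The whole network is $\Gamma_0(s,w)$, and it is initially *marked*. For $m=0,\ldots,N-1$, the adversary visits each of the $2^m$ marked copies of $\Gamma_m$. It walks at random from the root of the selector to a leaf, through nodes $z_1,\ldots,z_h$. Node $z_j$ joins with bound $a^{-j}$. The two copies attached to $z_h$ are then marked.

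Associate with $z_j$ the selector link above it, the selector links below it, and the copies attached to its leaves. These sets are disjoint for siblings. A path from $z_j$ to $s$ has two options.

- It may use the link above $z_j$, which then costs at least $2^{-m}$.
- Otherwise, it reaches $u$ or $w$ within the set. Give $s$ coordinate 0 and the other end of $\Gamma_0$ coordinate 1, and place each selector at the midpoint of its two ends. Only trunk links change the coordinate, each by $2^{-N}$. The path thus crosses at least $2^{N-m-1}$ trunk links, each costing at least $2^{-N}$.

In both cases the cost within the set is at least $2^{-m-1}$. There are fewer than $B$ steps, so Lemma 11 gives $Z\ge Nh/4$.

The marked trunk links form a path from $s$ through all the chosen leaves. Allocate $a^{-h}2^{-N-1}$ to each of its $2^N$ links. Its delay is $a^{-h}/2$. Since $a^h\le2^{2N}$, its cost is at most $2^{(3N+1)p}\le16$.

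In every marked selector, allocate $a^{-j}/4$ to the link from $z_j$ to $z_{j+1}$. Then $z_j$ reaches $z_h$ within delay $a^{-j}/2$, so all bounds are met. These links cost at most $4Nh/a\le4$ in total. Hence $\mathrm{OPT}\le20$, and the ratio is at least $Nh/80$. ■

### B. The Need for Reconnections

Once members may leave, some reconnections are necessary, even when there is no choice of topology.

*Theorem 4:* No deterministic algorithm without reconnections has a bounded ratio for Problem D-MOPQ-R. This holds even on tree networks with costs of the form $a_e/x$ and all bounds equal to 1.

*Proof:* Let $n=8^h$. Take a complete $(hn)$-ary tree of depth $h$ rooted at $s$, whose links at depth $i$ cost $4^{-i}/x$. All leaves join.

Each leaf places a requirement of at most $1/h$ on some link of its path to $s$. For some $j$, this link is at depth $j$ for at least a $1/h$ fraction of the leaves. Hence some node at depth $j-1$ has $n$ child links that each carry such a requirement from a leaf below it. Keep one responsible leaf for each of these links, and let all other members leave. The remaining routes cost at least $nh4^{-j}$.

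Allocating $2^{-|i-j|}/3$ to the needed links at each depth $i$ is feasible. It costs at most $2^j+6n4^{-j}\le7n4^{-j}$. The ratio is therefore at least $h/7$. ■

### C. Costs That Are Not Elastic

A fixed set-up charge keeps the cost from tending to zero, and so violates the condition involving $p$. Our solutions still apply, with a weaker ratio.

*Corollary 1:* Suppose that each $c_e$ is positive and nonincreasing, and that $c_e(tx)\ge t^{-q}c_e(x)$ for $t\ge1$. Suppose also that all bounds lie in a known range $[D_{\min},D_{\max}]$. Then Theorems 1 and 2 hold with ratio $2^{O(q)}\log^2N$, where $N=2|V|D_{\max}/D_{\min}$.

*Proof:* Put $p=1/\log_2N$, and run the algorithms with the $(p,q+1)$-elastic costs $\tilde c_e(x)=c_e(x)(D_{\max}/x)^p$. Routes use only requirements $x\le D_{\max}$, for which $c_e\le\tilde c_e$.

Conversely, in any feasible partition on a tree, replace each $x_e$ by $x_e/2+D_{\min}/(2|V|)$. The result is feasible. Its $\tilde c$-cost is at most $2^qN^p=2^{q+1}$ times the original $c$-cost. ■

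*Remark 2:* The examples in [10] have a minimal achievable delay on each link. Consider costs $\hat c_e(x-a_e)$ for $x>a_e$, where $\hat c_e$ is elastic and $a_e$ is a propagation delay.

Suppose that the propagation delays on every simple path sum to at most half the smallest bound. We may then run our algorithms with costs $\hat c_e$ and bounds $D_v/2$, shortcut each route to a simple path, and add $a_e$ to each requirement. The ratio grows by at most $2^q$.

Some restriction is unavoidable, as the set cover reduction of [12] shows. Connect $s$ to each set by a link of cost $1/x$. Connect each set to its elements by links of cost $\epsilon/(x-2)$, and let the elements be members with bound 3. Every solution defines a cover and costs at least its size. A cover of size $m$ gives a solution of cost at most $2m+2\epsilon k$. Approximation within $o(\log k)$ is therefore NP-hard [18].

## VI. Conclusions

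We considered joint multicast routing and delay partition in undirected networks with elastic link costs. For fixed elasticity bounds, the problem has a constant-factor solution. Such a solution can be maintained with no reconnections as the group grows, and with $O(\log k)$ reconnections per event under joins and leaves. This supports the suggestion of [10] that QoS-dependent costs ease tree maintenance, although the cheapest-extension rule does not realize the benefit.

Several questions remain. Theorem 4 shows that reconnections are needed, but we do not know whether a constant number per event suffices. Our bounds concern reserved routes, and it would be useful to bound the changes in the extracted tree as well. Finally, practical use would require much smaller constants and a distributed implementation.

## Appendix

This appendix proves Lemmas 4 and 5.

*Proof of Lemma 4:* Write $\lambda=\lambda_{i+1}$, and regard each link $e$ of $\boldsymbol{T}$ as a line segment of length $x_e^i$. The path from an active token $\gamma$ to $s$ has length at least $\rho_i(\gamma)$. Let $I_\gamma$ be its initial part of length $r_i(\gamma)/8$. This length is a power of two and exceeds $\rho_i(\gamma)/16$.

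If two such parts of length $r/8$ share a point, their tokens are within distance $r/4$. Lemma 3 therefore gives the following property.

(∗) For each point of the tree and each length, the tokens whose parts have that length and contain that point weigh at most $\lambda$ in total.

Give link $e$ *class* 0 if $f_e\le\lambda$, and class $n\ge1$ if $2^{n-1}\lambda<f_e\le2^n\lambda$. Classes do not decrease along a path towards $s$.

The *head* of a link of class $n\ge1$ is the last link of class $n$ on its path to $s$. A *block* consists of all links with a given head, and $|Q|$ denotes the total length of a block $Q$. A path to $s$ meets at most one block of each class. The tokens whose paths meet a block of class $n$ all pass through its head, so they weigh at most $2^n\lambda$.

Call a block $Q$ of class $n$ *short for* $\gamma$ if $|Q|<2^{-(n+1)}|I_\gamma|$. Since $\sum_{n\ge1}2^{-(n+1)}=1/2$, short blocks contain at most half of $I_\gamma$. Hence

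$$\frac12\sum_\gamma\mu(\gamma)|I_\gamma|\le\sum_{e\text{ of class }0}x_e^if_e+\sum_Q\ \sum_{\gamma:\ Q\text{ not short for }\gamma}\mu(\gamma)\,|I_\gamma\cap Q|.$$

Fix a block $Q$ of class $n$. The tokens with $|I_\gamma|\le2^{-n}|Q|$ contribute at most $2^n\lambda\cdot2^{-n}|Q|=\lambda|Q|$ to its inner sum. For the other tokens in that sum, $|I_\gamma|$ is one of the $2n+1$ powers of two in $(2^{-n}|Q|,\,2^{n+1}|Q|]$. By (∗), each of these lengths contributes at most $\lambda|Q|$. The inner sum is thus at most $(2n+2)\lambda|Q|$.

A link of class $n\ge1$ satisfies

$$2n+2\le6\max\{1,n-1\}\le6\log_2(1+f_e/\lambda).$$

A link of class 0 satisfies $f_e\le\lambda\log_2(1+f_e/\lambda)$. Combining these bounds,

$$\sum_\gamma\mu(\gamma)\rho_i(\gamma)\le16\sum_\gamma\mu(\gamma)|I_\gamma|\le192\,\lambda\sum_ex_e^i\log_2(1+f_e/\lambda).$$

Finally, $192/\ln2<280$. ■

*Proof of Lemma 5:* Write $c=c_e(x)$ and $z=fx/c$. Let $j$ be the largest level with $x_e^j\ge2x$, which exists by (1).

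For $i>j$, use $\lambda\ln(1+f/\lambda)\le f$. By (1), these levels contribute at most $f\cdot2x\cdot8/7=16fx/7$.

Now let $i=j-m$ with $m\ge0$. Then $x_e^i/2\ge8^mx$. The minimality of $x_e^i$ and elasticity give

$$\lambda_ix_e^i/2<c_e(x_e^i/2)\le8^{-mp}c,$$

so $\lambda_{i+1}x_e^i\le2\Lambda\,8^{-mp}c$. Also, since $x_e^{j+1}<2x$,

$$\lambda_{j+1}\ge\frac{c_e(x_e^{j+1})}{x_e^{j+1}}\ge\frac{c_e(2x)}{2x}\ge\frac{c}{\Lambda x}.$$

Hence $f/\lambda_{i+1}\le\Lambda^{m+1}z$. With $N=2\Lambda\theta$, we obtain

$$\ln(1+f/\lambda_{i+1})\le(m+1)\ln\Lambda+\ln N+z/N.$$

We have $\sum_{m\ge0}8^{-mp}=\theta$ and $\sum_{m\ge0}(m+1)8^{-mp}=\theta^2$. The levels $i\le j$ therefore contribute at most

$$2\Lambda c\,(\theta^2\ln\Lambda+\theta\ln N)+fx.$$

Since $\ln N\le\ln\Lambda+\theta\le2\theta\ln\Lambda$, this is at most $6\Lambda\theta^2(\ln\Lambda)\,c+fx$. Adding the two contributions completes the proof. ■
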